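# Binary Linear Codes above the Capacity of the BPSK-AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least bit-error rate (BER) of binary linear codes at rates above capacity. For every binary linear encoder used with binary phase shift keying (BPSK) over the additive white Gaussian noise (AWGN) channel, we prove that a message bit with error probability $\delta$ has equivocation at most $\pi\delta$ nats. Fano's inequality allows about $\delta\ln(1/\delta)$, and the constant $\pi$ is the best possible. As the rate $R$ decreases to the capacity $C_b$ (in bits) of this channel, the least message BER of linear codes is shown to be $(1+o(1))\frac{\ln2}{\pi}(1-C_b/R)$. This is larger than the BER of nonlinear codes by an unbounded factor. It is attained by systematic Bernoulli generator matrix (BGM) codes in which some rows are made light on purpose. The result also holds when message bits and parity-check bits pass through different AWGN channels. For the BER averaged over all code bits, we determine the optimum on the BPSK-AWGN channel exactly at every rate above capacity: it is given by time sharing between uncoded transmission and a capacity-achieving code. This settles the Gaussian version of a problem of Ancheta and Massey.

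**Index Terms.** Bit-error rate, coding theorem, error floor, Fano's inequality, Gaussian isoperimetry, linear codes, log-concavity, systematic Bernoulli generator matrix (BGM) codes.

## I. Introduction

When the error probability must vanish, linearity costs nothing on a binary-input output-symmetric (BIOS) channel. Wang, Meng and Ma [1] proved a general form of this fact for systematic Bernoulli generator matrix (BGM) codes. In their framework, $k$ message bits and $m$ parity-check bits pass through two BIOS channels, and the condition for reliable transmission is $kH(U|V)<mI(X;Y)$. They also bounded the bit-error rate (BER) of a given code from below in terms of its row weights, and observed that this bound predicts the error floor.

A code that tolerates a positive BER need not satisfy the condition above, so it may operate above capacity. For unrestricted encoders, the exchange between rate and BER is given by rate-distortion theory [2], [3]. The optimal schemes quantize the message first, which is a nonlinear operation. This leaves the question of how much a *linear* code can gain from a given error floor.

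Massey [4] raised the question for source coding. He asked whether a linear encoder can do better than time sharing, that is, describing some of the bits perfectly and ignoring the others. Ancheta [5] showed that it cannot for a uniform source. Wu [6] recently proved the same for every Bernoulli source. In channel coding terms, Wu's theorem says that time sharing minimizes the BER averaged over all code bits on the binary symmetric channel (BSC). Limits of linear codes on the erasure channel were studied in [7].

These results leave two matters open. The first is the additive white Gaussian noise (AWGN) channel with binary phase shift keying (BPSK), whose output is soft. The second is the BER of the *message* bits when the parity-check bits are noisy. A bound on the code-bit BER does not control this quantity, because one wrong message bit can corrupt many code bits. We address both, with the following contributions.

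1. **A Fano Inequality for Linear Codes.** Over the BPSK-AWGN channel, every message bit of every binary linear encoder has equivocation at most $\pi$ times its error probability. The bound holds at every length and every signal-to-noise ratio (SNR).

2. **Coding Theorem for Systematic Codes above Capacity.** For two BPSK-AWGN channels, we find the least message BER of linear codes to first order near capacity. Time sharing is strictly suboptimal here. The optimum is attained by BGM codes with light rows, whose BER asymptotically equals the row-weight bound of [1].

3. **Coding Theorem for Parity-Check Codes above Capacity.** For the code-bit BER over the BPSK-AWGN channel, time sharing is exactly optimal at every rate above capacity. This is the Gaussian counterpart of Wu's theorem.

The first converse combines Prékopa's theorem [8] with the reflections that preserve a linear code. The second combines the Gaussian isoperimetric inequality [9] with the relation between mutual information and minimum mean-square error (MMSE) [10]. Gaussian isoperimetry was applied to block error probabilities by Tillich and Zémor [11]. Our construction superimposes one code on another, as free-ride coding [12] does, and its analysis uses the splitting by message weight from [1].

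Section II states the problem, and Section III states the theorems. Section IV contains the proofs, Section V gives numerical examples, and Section VI concludes.

Logarithms are natural, and information is measured in nats unless stated otherwise. We write $h$ for the binary entropy function, $\phi$ for the standard normal density and $Q$ for its tail probability. The channel $\mathrm{AWGN}(s)$ maps $x\in\mathbb F_2$ to $\sqrt s\,(-1)^x$ plus standard normal noise. The value $s=0$ gives a totally erased channel, and $s=\infty$ denotes a noiseless one. For one uniform bit sent over $\mathrm{AWGN}(s)$ with $s<\infty$, the equivocation is $H(s)$, and we put
$$
\varepsilon(s)=Q(\sqrt s),\qquad \kappa(s)=\frac{H(s)}{\varepsilon(s)} .
$$

## II. The Framework above Capacity

### A. Problem Statement

Let $\boldsymbol U$ be uniform on $\mathbb F_2^k$, and let $\boldsymbol X=\boldsymbol U\mathbf G$ for a binary $k\times m$ matrix $\mathbf G$. The vector $\boldsymbol U$ is sent over a memoryless channel BIOS 1 with output $\boldsymbol V$. The vector $\boldsymbol X$ is sent over a memoryless channel BIOS 2 with output $\boldsymbol Y$. The BER of $\mathbf G$ is the average over $i$ of the maximum a posteriori (MAP) error probability of $U_i$ given $(\boldsymbol V,\boldsymbol Y)$. We seek
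$$
\delta^*(\beta)=\inf\big\{\mathrm{BER}(\mathbf G):\ \mathbf G\in\mathbb F_2^{k\times m},\ k\ge1,\ m\le\beta k\big\}.
$$

Let $C>0$ be the capacity of BIOS 2. For $d\ge0$, send a uniform bit once over BIOS 1 and $d$ times over BIOS 2. Denote its equivocation by $H_d$ and its MAP error probability by $\varepsilon_d$. We assume $H_0>0$ and set $\beta_0=H_0/C$. Throughout, $0<\beta<\beta_0$, so the *deficit*
$$
\Delta=H_0-\beta C
$$
is positive. Since $I(\boldsymbol U;\boldsymbol Y|\boldsymbol V)\le mC$, every matrix with $m\le\beta k$ satisfies
$$
H(\boldsymbol U|\boldsymbol V,\boldsymbol Y)\ge k\Delta. \tag{1}
$$

Three special cases are of interest.

- With two equal channels, we have a systematic code of rate $k/(k+m)$.
- With BIOS 1 totally erased, we have an arbitrary linear encoder of rate $k/m$.
- With BIOS 2 noiseless, we have a coset of the code with parity-check matrix $\mathbf G^T$, and the BER is averaged over all its code bits.

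### B. Two Benchmarks

*Time sharing.* Protect a fraction $\beta/\beta_0$ of the message bits by a capacity-approaching code and leave the rest uncoded. This gives
$$
\delta_{\rm ts}(\beta)=\varepsilon_0\Big(1-\frac\beta{\beta_0}\Big)=\frac{\varepsilon_0}{H_0}\,\Delta. \tag{2}
$$

*Nonlinear encoders.* By (1) and Fano's inequality, any encoder has $h(\mathrm{BER})\ge\Delta$. In the other direction, a BER $\delta$ is achievable when $\beta C$ exceeds the Wyner–Ziv rate [3]. With a $\mathrm{BSC}(\delta)$ test channel, concavity of $h$ bounds that rate by $H_0+\delta\,\mathbf E|L|-h(\delta)$, where $L$ is the log-likelihood ratio (LLR) of BIOS 1. So for AWGN channels, the least BER of unrestricted encoders is
$$
(1+o(1))\frac{\Delta}{\ln(1/\Delta)}\qquad\text{as }\Delta\downarrow0. \tag{3}
$$

## III. Main Results

### A. A Fano Inequality for Linear Codes

For $0\le\delta\le1/2$, define
$$
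\Psi(\delta)=\delta\big(\pi-4\arctan2\delta\big)+\ln(1+4\delta^2).
$$
Its derivative is $\pi-4\arctan 2\delta$. Hence $\Psi$ is concave, increases from $0$ to $\ln2$, and satisfies $\Psi(\delta)\le\pi\delta$.

**Theorem 1.** Let $\boldsymbol U$ be uniform on $\mathbb F_2^k$, and let $\mathbf M$ be any binary $k\times n$ matrix. Send the bits of $\boldsymbol U\mathbf M$ over independent channels $\mathrm{AWGN}(s_j)$, $0\le s_j\le\infty$, with output $\boldsymbol Y$. If $U_i$ has MAP error probability $\delta$, then
$$
H(U_i|\boldsymbol Y)\le\Psi(\delta)\le\pi\delta. \tag{4}
$$
The Bhattacharyya parameter $Z$ of the channel from $U_i$ to $\boldsymbol Y$ satisfies
$$
Z\le2\delta\Big(1+\ln\frac1{2\delta}\Big). \tag{5}
$$
Moreover, $\Psi(\delta)<h(\delta)$ for $0<\delta<1/2$, and no constant smaller than $\pi$ is valid in (4).

### B. Coding Theorem for Systematic Codes above Capacity

**Theorem 2.** Let BIOS 1 be $\mathrm{AWGN}(s_1)$ and BIOS 2 be $\mathrm{AWGN}(s_2)$, with $0\le s_1<\infty$ and $0<s_2<\infty$. For every $0<\beta<\beta_0$,
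$$
\frac\Delta\pi<\Psi^{-1}(\Delta)\le\delta^*(\beta)<\delta_{\rm ts}(\beta). \tag{6}
$$
As $\beta\uparrow\beta_0$ with the channels fixed,
$$
\delta^*(\beta)=\frac{\Delta}{\pi}\left(1+O\Big(\frac1{\ln(1/\Delta)}\Big)\right). \tag{7}
$$

The leading constant depends on neither SNR. Comparing (7) with (3), linearity multiplies the least BER by $(1+o(1))\pi^{-1}\ln(1/\Delta)$.

**Corollary 1.** Let $C_b$ be the capacity in bits of $\mathrm{AWGN}(s)$, $0<s<\infty$. Every binary linear encoder of rate at least $R>C_b$, systematic or not, satisfies
$$
\Psi(\mathrm{BER})\ge(1-C_b/R)\ln2 .
$$
As $R\downarrow C_b$, the infimum of the message BER over these encoders is
$$
(1+o(1))\,\frac{\ln2}{\pi}\Big(1-\frac{C_b}R\Big),
$$
and the same holds for the infimum over systematic encoders.

The upper bound in (7) comes from the following ensemble.

*BGM ensemble with light rows.* Fix an integer $d\ge0$, a density $0<\rho\le1/2$, and $0<\alpha<1$ with $\alpha d<\beta$. Put $m=\lfloor\beta k\rfloor$ and $\ell=\lfloor\alpha k\rfloor$. The first $k-\ell$ rows of $\mathbf G$ have independent Bernoulli($\rho$) entries. The last $\ell$ rows, called light, have weight $d$ and disjoint supports.

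**Theorem 3.** Let BIOS 1 and BIOS 2 be arbitrary. If $\alpha H_d>\Delta$, the average BER of this ensemble tends to $\alpha\varepsilon_d$ as $k\to\infty$. Consequently, with $\beta/0=\infty$,
$$
\delta^*(\beta)\le\frac{\varepsilon_d}{H_d}\,\Delta
\qquad\text{whenever}\qquad \Delta<H_d\min\{1,\beta/d\}. \tag{8}
$$

**Remark.** For two equal AWGN channels, $\alpha\varepsilon_d=\alpha Q(\sqrt{(d+1)s})$ is the limit of the row-weight bound in [1, Theorem 4]. Theorem 3 shows that all the equivocation left in this error floor can be traded for rate. Theorem 2 shows that, to first order, no linear code makes a better trade.

### C. Coding Theorem for Parity-Check Codes above Capacity

**Theorem 4.** Let $\boldsymbol X$ be uniform on a binary linear code of length $n$, sent over $\mathrm{AWGN}(s)$ with $0<s<\infty$. Let $\delta_j$ be the MAP error probability of $X_j$. Then
$$
H(\boldsymbol X|\boldsymbol Y)\le\kappa(s)\sum_{j=1}^n\delta_j. \tag{9}
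$$
This has two consequences.

1. For $C_b\le R\le1$, the infimum of $n^{-1}\sum_j\delta_j$ over all binary linear codes of rate at least $R$ is
$$
Q(\sqrt s)\,\frac{R-C_b}{1-C_b}. \tag{10}
$$
2. If BIOS 1 is $\mathrm{AWGN}(s)$ and BIOS 2 is noiseless or an erasure channel, then $\delta^*(\beta)=\delta_{\rm ts}(\beta)$ for all $0<\beta<\beta_0$.

## IV. Proof of the Coding Theorems

### A. Weighted Overlap

Let $B$ be a uniform bit whose observation $Y$ has conditional densities $p_0$ and $p_1$. Define
$$
F(t)=\int\min\{e^{-t}p_0(y),\,e^{t}p_1(y)\}\,dy,\qquad t\in\mathbb R.
$$
The ratio $F(t)/(2\cosh t)$ is the MAP error probability when the prior odds of $B=1$ are $e^{2t}$. In particular $F(0)=2\delta$, where $\delta$ is the MAP error probability of $B$. Also $F(t)\le e^{-|t|}$. The next lemma is an instance of the classical representation of divergences by Bayes risks [13].

**Lemma 1.** We have
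$$
H(B|Y)=\frac12\int_{\mathbb R}\frac{F(t)}{\cosh t}\,dt,
\qquad
\int\sqrt{p_0p_1}\,dy=\frac12\int_{\mathbb R}F(t)\,dt .
$$

*Proof:* For $a,b>0$, splitting the integral at $t=\frac12\ln(a/b)$ gives
$$
\int_{\mathbb R}\frac{\min\{e^{-t}a,e^tb\}}{\cosh t}\,dt
=a\ln\Big(1+\frac ba\Big)+b\ln\Big(1+\frac ab\Big). \tag{11}
$$
In the same way, $\int\min\{e^{-t}a,e^tb\}\,dt=2\sqrt{ab}$. Set $a=p_0(y)$ and $b=p_1(y)$, and integrate over $y$. ∎

We also need the behaviour of a single uncoded bit.

**Lemma 2.** The function $\kappa$ is continuous on $[0,\infty)$ and has $\kappa'(s)>0$ for $s>0$. There is a constant $c$ such that $\kappa(s)\ge\pi-c/s$ for all $s>0$, and $\kappa(s)\to\pi$ as $s\to\infty$.

*Proof:* See the Appendix. ∎

### B. Proof of Theorem 1

We use Prékopa's theorem [8]: if a function of $(\boldsymbol y,t)\in\mathbb R^n\times\mathbb R$ is log-concave, then its integral over $\boldsymbol y$ is log-concave in $t$.

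**Lemma 3.** In the setting of Theorem 1 with $B=U_i$, we have $F(t)\le F(0)$ for every $t$.

*Proof:* Suppose first that all $s_j$ are finite. For $\boldsymbol u\in\mathbb F_2^k$, let $\boldsymbol a_{\boldsymbol u}\in\mathbb R^n$ have coordinates $\sqrt{s_j}\,(-1)^{(\boldsymbol u\mathbf M)_j}$. Let $\psi_{\boldsymbol u}$ be the normal density with mean $\boldsymbol a_{\boldsymbol u}$ and identity covariance. Then
$$
p_b=2^{1-k}\sum_{\boldsymbol u:\,u_i=b}\psi_{\boldsymbol u}.
$$
Write
$$
\min\{e^{-t}p_0,e^tp_1\}=p_0p_1\min\{e^{-t}/p_1,\,e^t/p_0\}
$$
and expand the product $p_0p_1$. This gives
$$
F(t)=4^{1-k}\sum_{\boldsymbol u:\,u_i=0}\ \sum_{\boldsymbol v:\,v_i=1}F_{\boldsymbol u,\boldsymbol v}(t),
$$
where
$$
F_{\boldsymbol u,\boldsymbol v}(t)=\int_{\mathbb R^n}\min\Big\{e^{-t}\,\psi_{\boldsymbol u}\frac{\psi_{\boldsymbol v}}{p_1},\ e^{t}\,\psi_{\boldsymbol v}\frac{\psi_{\boldsymbol u}}{p_0}\Big\}\,d\boldsymbol y. \tag{12}
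$$
We show that each $F_{\boldsymbol u,\boldsymbol v}$ is log-concave and even.

*Log-concavity.* All the vectors $\boldsymbol a_{\boldsymbol w}$ have the same norm, so
$$
\frac{p_1(\boldsymbol y)}{\psi_{\boldsymbol v}(\boldsymbol y)}
=2^{1-k}\sum_{\boldsymbol w:\,w_i=1}\exp\langle\boldsymbol a_{\boldsymbol w}-\boldsymbol a_{\boldsymbol v},\boldsymbol y\rangle .
$$
A sum of exponentials of linear functions is log-convex. Hence $\psi_{\boldsymbol v}/p_1$ is log-concave, and so is $\psi_{\boldsymbol u}/p_0$. Both entries of the minimum in (12) are therefore log-concave in $(\boldsymbol y,t)$. A minimum of log-concave functions is log-concave, so Prékopa's theorem applies.

*Evenness.* Let $\mathcal R$ change the sign of $y_j$ exactly when $((\boldsymbol u+\boldsymbol v)\mathbf M)_j=1$. By linearity, $\psi_{\boldsymbol w}\circ\mathcal R=\psi_{\boldsymbol w+\boldsymbol u+\boldsymbol v}$ for every $\boldsymbol w$. Thus $\mathcal R$ exchanges $\psi_{\boldsymbol u}$ and $\psi_{\boldsymbol v}$. Since $u_i+v_i=1$, it also exchanges $p_0$ and $p_1$. Substituting $\mathcal R\boldsymbol y$ for $\boldsymbol y$ in (12) gives $F_{\boldsymbol u,\boldsymbol v}(t)=F_{\boldsymbol u,\boldsymbol v}(-t)$.

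The two properties yield
$$
F_{\boldsymbol u,\boldsymbol v}(0)^2\ge F_{\boldsymbol u,\boldsymbol v}(t)F_{\boldsymbol u,\boldsymbol v}(-t)=F_{\boldsymbol u,\boldsymbol v}(t)^2.
$$
Taking square roots and summing proves the lemma for finite SNRs.

Finally, replace each infinite $s_j$ by a finite $S$. For any prior on $B$, the MAP error probability cannot decrease. It increases by at most $nQ(\sqrt S)$, because hard decisions reproduce the noiseless outputs except with that probability. Letting $S\to\infty$ gives the general case. ∎

*Proof of Theorem 1:* By Lemma 3,
$$
F(t)\le\min\{2\delta,e^{-|t|}\}. \tag{13}
$$
Lemma 1 then gives
$$
H(U_i|\boldsymbol Y)\le\int_0^\infty\frac{\min\{2\delta,e^{-t}\}}{\cosh t}\,dt=\Psi(\delta)
$$
and
$$
Z\le\int_0^\infty\min\{2\delta,e^{-t}\}\,dt=2\delta\Big(1+\ln\frac1{2\delta}\Big).
$$

For $\mathrm{BSC}(\delta)$ the weighted overlap is $\min\{2\delta\cosh t,e^{-|t|}\}$. It is at least the right side of (13), and it is strictly larger for small $t\ne0$ when $0<\delta<1/2$. Hence $\Psi(\delta)<h(\delta)$.

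A repetition code of length $n$ over $\mathrm{AWGN}(s)$, $s>0$, has equivocation $\kappa(ns)\delta$. By Lemma 2, the constant $\pi$ cannot be lowered. ∎

**Remarks.**

- Linearity enters only through evenness. Log-concavity holds for any BPSK code, but without the reflection $\mathcal R$ the terms (12) can peak away from $t=0$.
- Equality holds in (13) for antipodal signalling in Laplace noise. By Blackwell's comparison of binary experiments [14], the Laplace channel with error probability $\delta$ is therefore a degraded version of every bit channel in Theorem 1 with that error probability.
- The inequality $F(t)\le F(0)$ survives averaging. So Theorem 1 also holds when the $s_j$ are random, independent of the message and the noise, and known to the receiver. This covers fading and erasures.
- Revealing other message bits amounts to deleting rows of $\mathbf M$. Hence (5) holds for every synthetic channel of a polar code [15] over the BPSK-AWGN channel. For a general BIOS channel one has only $Z\le2\sqrt{\delta(1-\delta)}$.

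### C. Proof of Theorem 3

Write $\boldsymbol U=(\boldsymbol U',\boldsymbol U'')$, where $\boldsymbol U''$ corresponds to the light rows. Split $\boldsymbol V$ and $\mathbf G$ in the same way. A bit of $\boldsymbol U''$ has error probability $\varepsilon_d$ even when all other message bits are revealed, so $\mathrm{BER}\ge(\ell/k)\varepsilon_d$.

For the upper bound, it suffices to recover $\boldsymbol U'$ with vanishing error probability. The receiver can then remove $\boldsymbol U'\mathbf G'$ and decide each light bit from its $d+1$ observations.

Add to the parity-check vector an independent uniform vector $\boldsymbol D$ known to the receiver. By channel symmetry this changes no error probability. Put
$$
\boldsymbol A=\boldsymbol U'\mathbf G'+\boldsymbol D,\qquad \boldsymbol O=(\boldsymbol V'',\boldsymbol Y).
$$
Then $\boldsymbol A$ is uniform and independent of $(\boldsymbol U,\boldsymbol V,\mathbf G')$.

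Regard $\boldsymbol U''$ as noise in the channel from $\boldsymbol A$ to $\boldsymbol O$. This channel consists of $\ell$ independent blocks with $d$ inputs each, together with $m-d\ell$ plain uses of BIOS 2. Let $p(\boldsymbol o|\boldsymbol a)$ be its transition density and $p(\boldsymbol o)$ its output density. By the chain rule,
$$
\begin{aligned}
I(\boldsymbol A;\boldsymbol O)
&=I(\boldsymbol A,\boldsymbol U'';\boldsymbol Y|\boldsymbol V'')-I(\boldsymbol U'';\boldsymbol Y|\boldsymbol A,\boldsymbol V'')\\
&=mC-\ell(H_0-H_d).
\end{aligned}
$$

The decoder chooses $\boldsymbol u\in\mathbb F_2^{k-\ell}$ to maximize the score
$$
S(\boldsymbol u)=P(\boldsymbol u|\boldsymbol V')\,\frac{p(\boldsymbol O|\boldsymbol u\mathbf G'+\boldsymbol D)}{p(\boldsymbol O)} .
$$
By the law of large numbers, $k^{-1}\ln S(\boldsymbol U')$ converges in probability to
$$
\beta C-\alpha(H_0-H_d)-(1-\alpha)H_0=\alpha H_d-\Delta=:3\eta>0. \tag{14}
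$$

Consider a competitor $\boldsymbol U'+\boldsymbol e$, where $\boldsymbol e$ has weight $\omega\ge1$. The vector $\boldsymbol e\mathbf G'$ is independent of $(\boldsymbol U',\boldsymbol V',\boldsymbol A,\boldsymbol O)$. Its entries are independent Bernoulli variables with parameter $(1-(1-2\rho)^\omega)/2\in[\rho,1/2]$ [1, Lemma 2]. Choose an integer $T$ with $\beta\ln(1+(1-2\rho)^T)<\eta$.

*Competitors with $\omega\ge T$.* Each value of $\boldsymbol e\mathbf G'$ has probability at most $2^{-m}e^{\eta k}$. Therefore
$$
\mathbf E\big[S(\boldsymbol U'+\boldsymbol e)\,\big|\,\boldsymbol U',\boldsymbol V',\boldsymbol A,\boldsymbol O\big]\le e^{\eta k}P(\boldsymbol U'+\boldsymbol e|\boldsymbol V').
$$
Sum over $\boldsymbol e$ and apply Markov's inequality. The probability that one of these competitors scores at least $e^{2\eta k}$ is at most $e^{-\eta k}$. By (14), the true message exceeds that score with probability tending to one.

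*Competitors with $\omega<T$.* There are at most $k^T$ of them. Each ties or beats the true message with probability at most $\mathbf E\sqrt{S(\boldsymbol U'+\boldsymbol e)/S(\boldsymbol U')}$. This expectation factors into averaged Bhattacharyya coefficients, all at most one. Each plain use of BIOS 2 contributes at most $1-\rho(1-Z_2)$, where $Z_2<1$ is the Bhattacharyya parameter of BIOS 2. Since $m-d\ell$ grows linearly in $k$, the union bound tends to zero.

So $\boldsymbol U'$ is recovered with vanishing error probability, and the average BER tends to $\alpha\varepsilon_d$. Letting $\alpha\downarrow\Delta/H_d$ gives (8). ∎

**Remark.** The choice $d=0$ gives time sharing, and larger $d$ can improve on it even for the BSC. Let both channels be $\mathrm{BSC}(p)$, $0<p<1/2$, and take $d=2$. The posterior error probability is $p$ when the three observations disagree, and it is smaller when they agree. Since $h(x)/x$ is strictly decreasing, $H_2/\varepsilon_2>h(p)/p$. Thus the optimality of time sharing in [6] does not carry over from code bits to message bits.

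### D. Proof of Theorem 2

Apply Theorem 1 to $\mathbf M=[\mathbf I\ \ \mathbf G]$, and let $\delta_i$ be the error probability of $U_i$. By (1) and the concavity of $\Psi$,
$$
k\Delta\le\sum_{i}H(U_i|\boldsymbol V,\boldsymbol Y)\le\sum_i\Psi(\delta_i)\le k\,\Psi(\mathrm{BER}).
$$
Since $\Psi(\delta)<\pi\delta$ for $\delta>0$, this proves the first two inequalities in (6).

For the upper bound in (7), note that $H_d=H(s_1+ds_2)$ and $\varepsilon_d=\varepsilon(s_1+ds_2)$. Choose
$$
d=\Big\lfloor\frac{\ln(1/\Delta)}{2s_2}\Big\rfloor .
$$
We have $H(s)\ge(2\ln2)Q(\sqrt s)\ge c_1e^{-s}$ for a constant $c_1>0$. Hence $H_d\ge c_1e^{-s_1}\sqrt\Delta$, and the condition in (8) holds for all small $\Delta$. Therefore
$$
\delta^*(\beta)\le\frac{\Delta}{\kappa(s_1+ds_2)},
$$
and Lemma 2 gives (7).

It remains to prove $\delta^*(\beta)<\delta_{\rm ts}(\beta)$. By (2), $\delta_{\rm ts}=\Delta/\kappa(s_1)$, and $\kappa(s_1)<\pi$ by Lemma 2. So (7) gives some $\beta'\in(\beta,\beta_0)$ with $\delta^*(\beta')<\delta_{\rm ts}(\beta')$. Use copies of a code for $\beta'$ on a fraction of the message bits approaching $\beta/\beta'$ from below, and leave the others uncoded. Since $\delta_{\rm ts}$ is affine in $\beta$,
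$$
\delta^*(\beta)\le\frac\beta{\beta'}\,\delta^*(\beta')+\Big(1-\frac\beta{\beta'}\Big)\varepsilon_0<\delta_{\rm ts}(\beta).
$$
This completes the proof. ∎

*Proof of Corollary 1:* For arbitrary linear encoders, take $s_1=0$, $s_2=s$ and $\beta=1/R$. For systematic encoders, take $s_1=s_2=s$ and $\beta=1/R-1$. In both cases $\Delta=(1-C_b/R)\ln2$. ∎

### E. Proof of Theorem 4

We compare each code bit with an uncoded bit as the SNR increases. Two published results are used.

The first is the I-MMSE relation [10]. Identify codewords with vectors $\boldsymbol x\in\{\pm1\}^n$. Let $\mu_j(s)$ be the MMSE of $X_j$ given the whole output, and let $\mu(s)$ be the MMSE of an uncoded bit. Then
$$
H(\boldsymbol X|\boldsymbol Y)=\frac12\int_s^\infty\sum_j\mu_j(s')\,ds',\qquad H'(s)=-\frac{\mu(s)}2. \tag{15}
$$

The second is the Gaussian isoperimetric inequality [9]. Suppose that a set with smooth boundary has probability $\delta$ under a normal distribution with covariance $\tau\mathbf I$. Then the integral of the density over its boundary is at least $\mathcal I(\delta)/\sqrt\tau$, where $\mathcal I=\phi\circ Q^{-1}$. The function $\mathcal I$ is concave and $\mathcal I(0)=0$.

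A coordinate that is constant on the code has $\delta_j=\mu_j=0$, so fix a nonconstant coordinate $j$. Scale the output so that it equals $\boldsymbol x$ plus noise of variance $\tau=1/s$. Let $p_\pm$ be the output densities given $X_j=\pm1$, and let
$$
\Lambda(\boldsymbol y)=\frac12\ln\frac{p_+(\boldsymbol y)}{p_-(\boldsymbol y)}=sy_j+\Lambda_e(\boldsymbol y).
$$
The extrinsic term $\Lambda_e$ does not depend on $y_j$. It is smooth and has bounded gradient.

Let $f$ be the density of $\Lambda$ given $X_j=+1$. For an uncoded bit this density is $ae^{\lambda-\lambda^2/2s}$, where
$$
a=\frac{\phi(\sqrt s)}{\sqrt s}=-2\varepsilon'(s).
$$
Define
$$
r=\frac{\delta_j}{\varepsilon(s)},\qquad\theta=\frac{f(0)}a .
$$
Both are positive, and $r\le1$ because the decoder could use $y_j$ alone.

**Lemma 4.** We have $\theta\le r$ and $\mu_j\le(r^2/\theta)\,\mu$.

*Proof:* Given $X_j=+1$, the variable $sY_j$ is normal with mean and variance $s$, and it is independent of $\Lambda_e$. Hence $f(\lambda)=e^{\lambda-\lambda^2/2s}K(\lambda)$, where
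$$
K(\lambda)=\frac1{\sqrt{2\pi s}}\,\mathbf E\Big[\exp\Big(\frac{\lambda\Lambda_e}s-\frac{(\Lambda_e+s)^2}{2s}\Big)\,\Big|\,X_j=+1\Big].
$$
The function $K$ is convex, being a mixture of exponentials.

The density of $\Lambda$ given $X_j=-1$ is $e^{-2\lambda}f(\lambda)$, because $2\Lambda$ is the LLR. It is also $f(-\lambda)$, as we see by multiplying the output coordinatewise by a codeword with $x_j=-1$. So $K$ is even, and therefore $K\ge K(0)=\theta a$.

Now $\delta_j=\int_{-\infty}^0f(\lambda)\,d\lambda$ and $\mu_j=\int(1-\tanh\lambda)f(\lambda)\,d\lambda$. With $w(\lambda)=4/(1+e^{-2\lambda})$, these become
$$
\delta_j=\int_0^\infty K(\lambda)e^{-\lambda-\lambda^2/2s}\,d\lambda,\qquad
\mu_j=\int_0^\infty w(\lambda)K(\lambda)e^{-\lambda-\lambda^2/2s}\,d\lambda .
$$
The same formulas with $K\equiv a$ give $\varepsilon$ and $\mu$. Since $2\le w\le4$ on $[0,\infty)$, we have $\mu\ge2\varepsilon$.

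Write $K$ as $\theta a$ plus a nonnegative function. The first formula gives $\delta_j\ge\theta\varepsilon$, that is, $\theta\le r$. The second gives
$$
\mu_j\le\theta\mu+4(r-\theta)\varepsilon\le(2r-\theta)\mu\le\frac{r^2}\theta\,\mu .
$$
The last step is $(r-\theta)^2\ge0$. ∎

The same factor $r^2/\theta$ bounds from below the speed at which the error probability falls.

**Lemma 5.** We have $-\delta_j'(s)\ge(r^2/\theta)\,(-\varepsilon'(s))$.

*Proof:* The decision boundary $\Gamma=\{\Lambda=0\}$ is the graph $y_j=-\Lambda_e/s$ of a smooth Lipschitz function. It has Lebesgue measure zero, so $\delta_j=\frac12\int\min\{p_+,p_-\}\,d\boldsymbol y$ can be differentiated under the integral sign. The derivative is locally bounded in $\tau$.

The densities $p_\pm$ solve the heat equation $\partial_\tau p_\pm=\frac12\nabla^2p_\pm$, and $\int\nabla^2p_-\,d\boldsymbol y=0$. They and their derivatives have Gaussian decay. The divergence theorem thus gives
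$$
\frac{d\delta_j}{d\tau}=\frac14\int_{\Lambda<0}\nabla^2(p_+-p_-)\,d\boldsymbol y
=\frac12\int_\Gamma p_+\|\nabla\Lambda\|\,d\sigma ,
$$
where $\sigma$ is surface measure. Here we used $\nabla(p_+-p_-)=2p_+\nabla\Lambda$ on $\Gamma$.

Parametrizing $\Gamma$ by the coordinates other than $y_j$ shows that
$$
f(0)=\int_\Gamma\frac{p_+}{\|\nabla\Lambda\|}\,d\sigma .
$$
By the Cauchy–Schwarz inequality,
$$
\frac{d\delta_j}{d\tau}\ge\frac1{2f(0)}\Big(\int_\Gamma p_+\,d\sigma\Big)^2. \tag{16}
$$

The density $p_+$ is the average of the normal densities centred at the codewords with $x_j=+1$. Coordinatewise multiplication by such a codeword preserves both $p_+$ and $p_-$. Hence *each* of these normal distributions gives the set $\{\Lambda<0\}$ the same probability $\delta_j$. Apply the isoperimetric inequality to each of them and average:
$$
\int_\Gamma p_+\,d\sigma\ge\sqrt s\,\mathcal I(\delta_j)\ge\sqrt s\,r\,\mathcal I(\varepsilon)=rsa .
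$$
The second inequality uses the concavity of $\mathcal I$ and $r\le1$. Substituting into (16),
$$
-\delta_j'(s)=\frac1{s^2}\frac{d\delta_j}{d\tau}\ge\frac{r^2a^2}{2\theta a}=\frac{r^2}\theta\,(-\varepsilon'(s)).
$$
This proves the lemma. ∎

*Proof of Theorem 4:* Put $q=r^2/\theta$. Lemma 4 gives $r\le q$, so $\delta_j\le q\varepsilon$. Using Lemma 5, $\kappa'\ge0$, $\kappa\varepsilon=H$, (15) and Lemma 4 in turn,
$$
-(\kappa\delta_j)'=-\kappa\delta_j'-\kappa'\delta_j
\ge q(-\kappa\varepsilon'-\kappa'\varepsilon)
=-qH'=\frac{q\mu}2\ge\frac{\mu_j}2 .
$$
Integrate from $s$ to $\infty$, where $\kappa\delta_j\to0$, and sum over $j$. By (15) this is (9).

For the first consequence, use $H(\boldsymbol X|\boldsymbol Y)\ge n(R-C_b)\ln2$ and $\kappa(s)=(1-C_b)\ln2/Q(\sqrt s)$. Then (9) gives (10) as a lower bound. It is approached by leaving a fraction close to $(R-C_b)/(1-C_b)$ of the coordinates uncoded and using a capacity-approaching linear code on the others.

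For the second consequence, condition on the output of BIOS 2. The message is then uniform on a coset of a linear code, and sign changes in $\boldsymbol V$ reduce the coset to the code. Averaging (9) and using (1), we get $\Delta\le\kappa(s)\,\mathrm{BER}$. Thus $\delta^*\ge\delta_{\rm ts}$, and Theorem 3 with $d=0$ gives equality. ∎

## V. Numerical Examples

**Example 1.** The table lists upper bounds on $1-C_b/R$ for a given message BER over the BPSK-AWGN channel. The middle column is Shannon's limit, which nonlinear codes approach. The last column holds for every binary linear code by Corollary 1.

| BER $\delta$ | all codes: $h(\delta)/\ln2$ | linear codes: $\Psi(\delta)/\ln2$ |
|---|---|---|
| $10^{-1}$ | $0.469$ | $0.396$ |
| $10^{-2}$ | $0.0808$ | $0.0447$ |
| $10^{-3}$ | $0.0114$ | $0.00453$ |
| $10^{-5}$ | $1.81\times10^{-4}$ | $4.53\times10^{-5}$ |

**Example 2.** Let both channels have $s=1$. Then $C_b\approx0.486$, $\varepsilon(1)\approx0.159$ and $\kappa(1)\approx2.25$. Near capacity, time sharing gives a BER of about $0.445\,\Delta$, while BGM codes with light rows approach $\Delta/\pi\approx0.318\,\Delta$. If the parity-check channel is noiseless, Theorem 4 shows that the first value cannot be improved. So for the same small deficit, noisy parity-check bits allow a lower BER than noiseless ones.

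## VI. Conclusions

Over the BPSK-AWGN channel, binary linear codes obey a Fano inequality that is linear in the error probability, with best constant $\pi$. It keeps them strictly away from the rate-distortion limit at every BER in $(0,1/2)$. It also determines their least message BER to first order near capacity, where BGM codes with light rows are optimal. For the code-bit BER, time sharing is exactly optimal at all rates above capacity.

Two questions remain open. For noisy parity-check bits, we have determined $\delta^*(\beta)$ only to first order near $\beta_0$, and elsewhere we have only the bounds (6) and (8). Also, the proof of Theorem 1 needs a continuous output, and we do not know whether the message bits of linear codes obey a similar bound on the BSC.

## Appendix

### Proof of Lemma 2

For an uncoded bit, half the LLR has density $ae^{\lambda-\lambda^2/2s}$ given the input $+1$. Put
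$$
\xi(\lambda)=e^{\lambda}\ln(1+e^{-2\lambda})+e^{-\lambda}\ln(1+e^{2\lambda}).
$$
Since $H(s)=\mathbf E\ln(1+e^{-2\Lambda})$ and $\varepsilon(s)=\Pr\{\Lambda<0\}$,
$$
\kappa(s)=\frac{\int_0^\infty\xi(\lambda)e^{-\lambda^2/2s}\,d\lambda}{\int_0^\infty e^{-\lambda}e^{-\lambda^2/2s}\,d\lambda}. \tag{17}
$$
Thus $\kappa(s)$ is the mean of $e^\lambda\xi(\lambda)$ under the density proportional to $e^{-\lambda-\lambda^2/2s}$ on $(0,\infty)$. Its derivative is the covariance of $e^\lambda\xi(\lambda)$ and $\lambda^2/(2s^2)$ under that density.

With $z=e^{2\lambda}$, we have $e^\lambda\xi(\lambda)=z\ln(1+1/z)+\ln(1+z)$, which is strictly increasing. Two strictly increasing functions have positive covariance, so $\kappa'(s)>0$. Continuity at $s=0$, where $\kappa(0)=2\ln2$, follows from the continuity of $H$ and $\varepsilon$.

By (11), $\xi$ is the convolution of $e^{-|t|}$ with $1/\cosh t$. These functions have integrals $2$ and $\pi$, and $\xi$ is even, so $\int_0^\infty\xi(\lambda)\,d\lambda=\pi$. Monotone convergence in (17) gives $\kappa(s)\to\pi$.

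Finally, the denominator of (17) is at most one, and $e^{-x}\ge1-x$. Therefore $\kappa(s)\ge\pi-c/s$ with $c=\frac12\int_0^\infty\lambda^2\xi(\lambda)\,d\lambda<\infty$. ∎
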